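\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf The size of LMI inner approximations\\ of convex bodies without lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Using symmetric matrices built on a tree of monomials, we show that every convex body of $\R^n$, $n\geq2$, with analytic and positively curved boundary has an inner approximation of relative error $\eps$ described by a linear matrix inequality (LMI), without lifting variables, of size at most $(\log\frac1\eps)^{\beta+o(1)}$, where $\beta=\max\{1,\frac{n-1}{2}\}$. A polytope needs of the order of $\eps^{-(n-1)/2}$ facets for the same task. The exponent $\beta$ is best possible in every dimension. For general convex bodies we show that, in the worst case, LMIs without lifting improve on polytopes by at most a power of $\log\frac1\eps$. As an application, size $(\log\frac1\eps)^{2+o(1)}$ suffices for every semialgebraic convex body of the plane. The exponent $2$ is attained by a well-known lifted LMI approximation of the set of second-order Schur stable polynomials.
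\end{abstract}

\section{Introduction}

Convex sets enter control design mostly through linear matrix inequalities (LMIs). An {\it LMI set} is an affine section of the cone of positive semidefinite matrices, and a {\it lifted} LMI set is a projection of such a section. Lifted LMI sets are plentiful. They include the semialgebraic convex bodies with nonsingular, positively curved boundary \cite{hn} and all convex semialgebraic sets of the plane \cite{scheiderer}. LMI sets are much rarer, since they must be rigidly convex: every real line through an interior point meets the complex Zariski closure of the boundary at real points only \cite{hv}. Without lifting variables one must therefore settle for approximations. Ait Rami and Henrion \cite{ah} did so for the lifted LMI sets of stable polynomials introduced in \cite{hsk}. They built a convergent hierarchy of inner approximations from Toeplitz matrices of increasing size. This raises the question of how large an LMI must be to approximate a given convex set to a given accuracy.

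Let $K\subset\R^n$, $n\geq2$, be a convex body, by which we mean a compact convex set with the origin in its interior. A {\it pencil} is a real symmetric matrix $M(x)$ depending affinely on $x$. We denote by $m(K,\eps)$ the least size of a pencil such that
\begin{equation}\label{def}
(1-\eps)K\ \subset\ \{x\in\R^n \::\: M(x)\succeq0\}\ \subset\ K.
\end{equation}
Diagonal pencils, that is polytopes, give $m(K,\eps)=O(\eps^{-(n-1)/2})$ \cite{bi,dudley}. For a positively curved body they can do no better, however smooth the boundary \cite{gruber}. Approximations with liftings are studied in \cite{barvinok,bn}, hierarchies of moment matrices in \cite{rv}, the size of exact LMI descriptions in \cite{kummer}, and the approximation of general convex functions by maximum eigenvalues of pencils in \cite{oc}. We are not aware of an earlier bound on $m(K,\eps)$ that improves on the polyhedral exponent for all analytic, positively curved bodies.

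In this paper we show that for these bodies the size is only polylogarithmic in $1/\eps$. Throughout, we write
\[
q=n-1,\qquad \beta=\max\{1,q/2\}.
\]
If the boundary of $K$ is analytic and positively curved, then $m(K,\eps)\leq(\log\frac1\eps)^{\beta+o(1)}$ as $\eps\to0$ (Theorem \ref{analytic}), and in no dimension can $\beta$ be lowered (Theorem \ref{sharp}). If the boundary is positively curved and of class $C^k$, $k\geq3$, the polyhedral exponent $q/2$ improves to $q/k$, up to logarithmic factors (Theorem \ref{smooth}). Some regularity is needed, since over all convex bodies lying between two fixed balls the worst-case exponent is $q/2$, as for polytopes (Theorem \ref{worst}). In the plane, every semialgebraic convex body satisfies $m(K,\eps)\leq(\log\frac1\eps)^{2+o(1)}$ (Theorem \ref{plane}), with equality for the second-order example of \cite{ah} (Theorem \ref{example}). The dimension is fixed in all these statements, and the constants may depend on the body.

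\section{Power series and matrices on a tree}

In this section we approximate a small analytic perturbation of the paraboloid $t=|y|^2$, where $(y,t)\in\R^q\times\R$. We denote by $|\cdot|$ the Euclidean norm and by $|\cdot|_\infty$ the maximum norm. The letter $C$ stands for a positive constant that may change from line to line. Here it depends on $q$ only.

Let $\mathcal W$ be the Banach algebra of real power series in $y$ with absolutely summable coefficients, the norm $\|\phi\|$ being the sum of their absolute values. The norm of a matrix over $\mathcal W$ is the sum of the norms of its entries, and it is submultiplicative. If $\phi$ has no term of degree less than $k$, then
\begin{equation}\label{order}
|\phi(y)|\leq\|\phi\|\,|y|_\infty^k \quad\mbox{for } |y|_\infty\leq1.
\end{equation}

We say that a pencil $M(x)$, with rows indexed from $0$, {\it realizes} a function $\tau$ on a set $E$ if
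\[
\min\{u^TM(x)u \::\: u_0=\xi\}=\tau(x)\,\xi^2\qquad\forall\: x\in E,\ \xi\in\R.
\]
In particular $M(x)\succeq0$ at the points of $E$ where $\tau(x)\geq0$. This is realization by a Schur complement, see e.g. \cite{hmv}. We use two substitutions in quadratic forms, in which $\alpha\geq0$ is a constant.
\begin{itemize}
\item[(S1)] A term $-\alpha y_i^2u_a^2$ is replaced with $z^2+2\sqrt\alpha\,y_iu_az$, where $z$ is a new variable.
\item[(S2)] A term $\alpha\tau(x)u_a^2$ is replaced with $\alpha\,w^TM(x)w$, where $M$ realizes $\tau$, $w_0=u_a$, and the other entries of $w$ are new variables.
\end{itemize}
Minimizing over the new variables restores the original term. These variables index new rows of the matrix, and they are not lifting variables.

Consider a tree with root $0$ in which each vertex $a\neq0$ has a parent $a'$, the edge between them carrying a label $i(a)\in\{1,\ldots,q\}$. Attach monomials to the vertices by $v_0=1$ and $v_a=y_{i(a)}v_{a'}$. Given an integer $r\geq2$, an {\it $i$-chain} is a path of $2r$ edges, all with label $i$, leading away from the root. The idea of the next lemma, to write all monomials as products of two members of a small connected family, is used in \cite{bddhp} for nonsymmetric determinantal representations.

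\begin{lemma}\label{tree}
There is such a tree with $N$ vertices, $5\leq N\leq Cr^\beta$, having the following properties. Every edge belongs to a chain, an $i$-chain starts at the root for every $i$, and the edges from a vertex to its children have distinct labels. Moreover, every monomial of degree less than $2r$ is a product $v_av_b$.
\end{lemma}

\begin{proof}
Let $p=\lfloor q/2\rfloor$. To grow a list of $p$ labels from a vertex $a$, attach to $a$ a chain with the first label, then attach a chain with the second label to $a$ and to each vertex created so far, and so on. This gives $(2r+1)^p$ vertices, counting $a$. They carry the products of $v_a$ with all monomials of degree at most $2r$ in each listed variable.

If $q$ is even, grow the lists $(1,\ldots,p)$ and $(p+1,\ldots,2p)$ from the root. If $q$ is odd, start with a $q$-chain $a_0=0,a_1,\ldots,a_{2r}$ and let $k=\lceil\sqrt{2r}\rceil$. Grow the first list from each $a_j$ with $j<k$, and the second list from each $a_j$ with $j$ a multiple of $k$. The exponent of $y_q$ is then split by Euclidean division by $k$, and $N\leq C(r+r^{p+1/2})$.
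\end{proof}

Fix this tree and define the $N$-by-$N$ matrix $D=D(y)$ by
\[
(Du)_0=u_0,\qquad (Du)_a=u_a-y_{i(a)}u_{a'}\quad(a\neq0).
\]
The $(a,b)$ entry of $D^{-1}$ is the monomial $v_a/v_b$ if $b$ lies on the path from $0$ to $a$, and it is zero otherwise. In particular, column $0$ of $D^{-1}$ is the vector $v=(v_a)$. Let $J=\mathrm{diag}(0,1,\ldots,1)$, and let $\Pi$ be the diagonal matrix with $\Pi_{aa}=1$ if $\deg v_a\geq r$ and $\Pi_{aa}=0$ otherwise.

\begin{lemma}\label{coercive}
Let $y\in\R^q$ and $u\in\R^N$. If $u_0=0$ or $|y|_\infty\geq1$, then
\[
|u|^2\leq 8N^2\,u^T(D^TJD+\Pi)u.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{a\neq0}|(Du)_a|+\sum_a\Pi_{aa}|u_a|$. Along an $i$-chain with $|y_i|\geq1$ we have $|u_{a'}|\leq|u_a|+|(Du)_a|$, and the last vertex of the chain has degree at least $r$. Hence $|u_a|\leq\Sigma$ at every vertex of such a chain, the first one included. Under either assumption it follows that $|u_0|\leq\Sigma$.

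Along an edge with $|y_{i(a)}|<1$ we have $|u_a|\leq|u_{a'}|+|(Du)_a|$. From any vertex, follow such edges towards the root until reaching the root or a chain with $|y_i|\geq1$. This gives $|u_a|\leq2\Sigma$ for all $a$, so $|u|^2\leq4N\Sigma^2$. The Cauchy--Schwarz inequality gives $\Sigma^2\leq2N\,u^T(D^TJD+\Pi)u$.
\end{proof}

The matrix $D^TJD$ is positive semidefinite with kernel spanned by $v$. Perturbing it by a constant matrix lets us cancel of the order of $r^q$ Taylor coefficients with only $O(r^\beta)$ rows. A small multiple of $\Pi$ preserves positivity away from the origin.

\begin{lemma}\label{step}
Let $r\geq2$ and $\eta_r=N^{-20}$. For every $\phi\in\mathcal W$ with $\|\phi\|\leq\eta_r$, there is a function $F(y,s)$, defined for $y\in\R^q$ and $s\geq-\eta_r$, such that:
\begin{itemize}
\item[(a)] the function $|y|^2+F(y,t-|y|^2)$ is realized on $\{t-|y|^2\geq-\eta_r\}$ by a pencil in $(y,t)$ of size $(q+1)N$, in which the coefficient of $t$ is diagonal and nonnegative;
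\item[(b)] $F(y,s)-s$ is nondecreasing in $s$;
\item[(c)] $F(y,s)\geq0$ if $|y|_\infty\geq1$;
\item[(d)] $F(y,\phi(y))=\psi(y)\geq0$ for $|y|_\infty\leq1$, where $\psi\in\mathcal W$ has no term of degree less than $2r$ and $\|\psi\|\leq1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\nu=N^{-14}$ and $\mu=N^{-18}$. Let $\mathcal B$ be the set of real polynomials $f$ of degree less than $2r$ with $\|f\|\leq\mu$. Choosing one factorization $v_av_b$ of each monomial gives a linear map $f\mapsto B_f$ into constant symmetric matrices, with $v^TB_fv=f$ and $\|B_f\|\leq\|f\|$. For $f\in\mathcal B$ define
\[
H(y,s)=D^TJD+\nu\Pi+2sI+B_f,\qquad F(y,s)=\min_{u_0=1}u^TH(y,s)u.
\]
If $s\geq-\eta_r$, and $u_0=0$ or $|y|_\infty\geq1$, then Lemma \ref{coercive} gives
\[
u^THu\geq\left(\tfrac18N^{-16}-2N^{-20}-N^{-18}\right)|u|^2,
\]
and the constant is positive because $N\geq5$. So the minimum is attained and (c) holds. Property (b) holds because $|u|\geq1$ when $u_0=1$.

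For (a), substitute $s=t-|y|^2$ in the form $u^THu+|y|^2u_0^2$. The variable $t$ appears only in $2t|u|^2$. The terms that are not affine in $(y,t)$ are multiples of $y_i^2u_a^2$. Since the edges from $a$ to its children have distinct labels, each has a coefficient at most $1-2+1=0$. We remove these $qN$ terms with (S1).

It remains to choose $f$ so that (d) holds. Consider the matrices over $\mathcal W$
\[
\Delta=\nu\Pi+2\phi I+B_f,\qquad G=D^{-T}\Delta D^{-1}=\left[\begin{array}{cc}G_{00}&G_{10}^T\\ G_{10}&G_{11}\end{array}\right],
\]
where $G_{00}=v^T\Delta v$ is scalar. We have $\|\Delta\|\leq2N\nu$. The entries of $D^{-1}$ have norm at most one, so $\|G\|\leq N^2\|\Delta\|\leq2N^{-11}$. The change of variables $w=Du$ preserves $u_0$ and turns $H(y,\phi(y))$ into $J+G$. Hence for $|y|_\infty\leq1$,
\[
F(y,\phi(y))=G_{00}-G_{10}^T(I+G_{11})^{-1}G_{10}=\nu\,v^T\Pi v+f+R(f),
\]
where
\[
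R(f)=2\phi\,v^Tv-\sum_{j\geq0}G_{10}^T(-G_{11})^jG_{10}.
\]
The map $R:\mathcal B\to\mathcal W$ is continuous, and $\|R(f)\|\leq2N^{-19}+8N^{-22}\leq\mu$. Write $R=R_-+R_+$, where $R_-$ collects the terms of degree less than $2r$. The map $-R_-$ sends the compact convex set $\mathcal B$ into itself, so it has a fixed point $f$ by Brouwer's theorem. For this choice,
\[
\psi=\nu\,v^T\Pi v+R_+(f)
\]
has no term of degree less than $2r$, and $\|\psi\|\leq N\nu+\mu\leq1$. The chains starting at the root give $v^T\Pi v\geq|y|_\infty^{2r}$. By (\ref{order}), $\psi(y)\geq(\nu-\mu)|y|_\infty^{2r}\geq0$ for $|y|_\infty\leq1$.
\end{proof}

Lemma \ref{step} turns an error that is polynomially small in $r$ into one that is exponentially small on a cube of half the width. We apply it twice, so that the initial error need only be a negative power of $\log r$.

\begin{theorem}\label{local}
For every $L\geq3$ there is $\eta\geq C^{-1}(\log L)^{-20\beta}$ with the following property. For every $\phi\in\mathcal W$ with $\|\phi\|\leq\eta$ there is a pencil $M(y,t)$ of size at most $C(L\log L)^\beta$ such that, with $s=t-|y|^2$:
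\begin{itemize}
\item[(i)] $M\succeq0$ on the set $E$ of points that satisfy $s\geq-\eta$, and also $s\geq\phi(y)$ if $|y|_\infty\leq1$;
\item[(ii)] $M\not\succeq0$ if $|y|_\infty\leq\frac14$ and $s<\phi(y)-4^{-L}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r_2=\lceil L\rceil$, and let $r_1\geq2$ be the least integer such that $4^{1-r_1}\leq\eta_{r_2}$. Then $r_1\leq C\log L$, and we take $\eta=\eta_{r_1}$. Lemma \ref{step}, applied to $r_1$ and $\phi$, gives $F_1$ and $\psi_1$. The series $\phi_2(y)=4\psi_1(y/2)$ has norm at most $4^{1-r_1}$. The lemma therefore applies to $r_2$ and $\phi_2$, and gives $F_2$ and $\psi_2$.

By (b), (c) and (d) we have $F_1\geq0$ on $E$, so
\[
F(y,s)=F_2\big(2y,\,4F_1(y,s)\big)
\]
is defined on $E$. If $|y|_\infty\geq\frac12$, then $F\geq0$ by (c). Otherwise $4F_1(y,s)\geq\phi_2(2y)$ on $E$, so $F\geq\psi_2(2y)\geq0$, and $F=\psi_2(2y)$ when $s=\phi(y)$.

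Take the pencil given by (a) for $F_2$, and evaluate its quadratic form at $(2y,4\tau)$, where $\tau=|y|^2+F_1(y,t-|y|^2)$. Remove $\tau$ with (S2), using the pencil given by (a) for $F_1$. Then add $-4|y|^2u_0^2$ and apply (S1). We obtain a pencil $M(y,t)$ of size at most $C(r_1r_2)^\beta$ that realizes $F(y,t-|y|^2)$ on $E$. This proves (i).

Let $|y|_\infty\leq\frac14$ and $t_0=|y|^2+\phi(y)$. Let $u$ minimize $u^TM(y,t_0)u$ subject to $u_0=1$. The affine function $\ell(t)=u^TM(y,t)u$ satisfies $\ell(t_0)=\psi_2(2y)\leq4^{-L}$ by (\ref{order}). By (b),
\[
\ell(t_0+1)\geq F(y,\phi(y)+1)\geq\ell(t_0)+1.
\]
Its slope is thus at least one, and $\ell(t)<0$ for $t<t_0-4^{-L}$.
\end{proof}

\section{LMI inner approximations of convex bodies}

A convex body need not lie inside its osculating paraboloids. We deal with this by a projective change of coordinates, which does not affect the size of a pencil.

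\begin{lemma}\label{patch}
There is a constant $C_0$, depending only on $q$, such that the following holds for $L\geq3$ and $0<\kappa\leq C_0^{-1}(\log L)^{-20\beta}$. Let $g$ be holomorphic on the polydisk $|Y|_\infty\leq3$, real at real points, with $|g|\leq\kappa$. Let $K\subset\R^q\times\R$ be a set whose points $(Y,T)$ satisfy
\[
T\geq0,\qquad |Y|^2\leq T+\kappa(1+T^2),\qquad T\geq|Y|^2+g(Y)\ \mbox{ if }|Y|_\infty\leq3.
\]
Then there is a pencil of size at most $C_0(L\log L)^\beta$ that is positive semidefinite on $K$, and at none of the points $(Y,\,|Y|^2+g(Y)-e^{-L})$ with $|Y|_\infty\leq\frac18$.
\end{lemma}

\begin{proof}
Let $(y,t)=(Y,T)/(1+\kappa T)$ and $s=t-\sum_iy_i^2$. On $K$ we have
\[
s=\frac{T+\kappa T^2-|Y|^2}{(1+\kappa T)^2}\geq-\kappa.
\]
Since $1-\kappa t=(1+\kappa T)^{-1}$, we also have
\begin{equation}\label{theta}
\frac{T-|Y|^2-g(Y)}{(1+\kappa T)^2}=s-\Theta(y,s),\qquad
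\Theta=\kappa t^2+(1-\kappa t)^2\,g\Big(\frac{y}{1-\kappa t}\Big).
\end{equation}
For $C_0$ large, $\Theta$ is holomorphic and bounded by $C\kappa\leq\frac12$ on the complex domain $|y|_\infty\leq2$, $|s|\leq2$. So $|\partial_s\Theta|\leq\frac12$ for $|s|\leq1$. By contraction, the equation $s=\Theta(y,s)$ has a holomorphic solution $\phi(y)$ on $|y|_\infty<2$, real at real points, with $|\phi|\leq C\kappa$. Cauchy's estimates give $\|\phi\|\leq2^qC\kappa$. For real $y,s$ with $|y|_\infty\leq1$ and $|s|\leq1$,
\begin{equation}\label{sign}
s-\Theta(y,s)=\alpha\,(s-\phi(y))\quad\mbox{for some }\alpha\in[\tfrac12,\tfrac32].
\end{equation}

For $C_0$ large, both $\kappa$ and $\|\phi\|$ are at most the number $\eta$ of Theorem \ref{local}. Let $M$ be the pencil given by that theorem. Then $(1+\kappa T)M(y,t)$ is a pencil in $(Y,T)$. A point of $K$ with $|y|_\infty\leq1$ satisfies $s\geq\phi(y)$: this is clear if $s>1$, and otherwise $|Y|_\infty\leq3$ and it follows from (\ref{theta}) and (\ref{sign}). So $K$ is mapped into $E$, where $M\succeq0$.

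At the points to be excluded we have $|\kappa T|\leq\frac1{10}$, $|y|_\infty\leq\frac14$ and $|s|\leq1$. There (\ref{theta}) and (\ref{sign}) give $s-\phi(y)\leq-\frac12e^{-L}<-4^{-L}$, so $M\not\succeq0$.
\end{proof}

\begin{lemma}\label{shrink}
Let the convex body $K$ contain the ball of radius $\rho$ centered at the origin, and let $S\supset K$ be an LMI set of size $m$. If every point of $\partial K$ is within distance $\rho\eps$ of a point outside $S$, then $m(K,\eps)\leq m$.
\end{lemma}

\begin{proof}
It suffices to show that $(1-\eps)S\subset K$. Otherwise $x/(1-\eps)\in S$ for some $x\in\partial K$. By convexity $x+\eps z\in S$ whenever $|z|\leq\rho$, a contradiction.
\end{proof}

The two lemmas lead to the main theorem. By {\it positively curved} we mean that all principal curvatures are positive at every boundary point. From now on constants may depend on $K$, and $\eps$ is sufficiently small.

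\begin{theorem}\label{analytic}
Let $K\subset\R^n$ be a convex body with real analytic, positively curved boundary. Then
\[
m(K,\eps)\leq C\,\Big(\log\frac1\eps\Big)^{\beta}\Big(\log\log\frac1\eps\Big)^{(20q+1)\beta}.
\]
\end{theorem}

\begin{proof}
At $x_0\in\partial K$, choose affine coordinates $(Y,T)$ centered at $x_0$ in which $K\subset\{T\geq0\}$ and the boundary is locally the graph
\begin{equation}\label{chart}
T=|Y|^2+g_0(Y),\qquad |g_0(Y)|\leq C|Y|^3,\qquad |Y|_\infty\leq h_0,
\end{equation}
with $g_0$ holomorphic and the bound valid on the complex polydisk. By compactness, $h_0$, $C$ and bounds on the coordinate change and its inverse can be taken independent of $x_0$. We decrease $h_0$ so that $|g_0(Y)|\leq\frac12|Y|^2$.

By convexity, the points of $K$ with $|Y|_\infty\leq h_0$ lie on or above the graph. They satisfy $|Y|^2\leq2T$, and hence $|Y|^2\leq T+CT^{3/2}$. Any other point of $K$ can be scaled towards $x_0$ until $|Y|_\infty=h_0$, which gives $|Y|\leq2T/h_0$. So on all of $K$,
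\[
|Y|^2\leq T+C(T^{3/2}+T^2).
\]
Now replace $(Y,T)$ with $(hY,h^2T)$, for small $h>0$. In the new coordinates $K$ satisfies the inequalities of Lemma \ref{patch} with $g(Y)=h^{-2}g_0(hY)$ and $\kappa=Ch$. Note that this constant depends only on the constants in (\ref{chart}).

Take $L=\log\frac1\eps$, and let $h$ be a small enough constant times $(\log L)^{-20\beta}$. The lemma gives an LMI set of size at most $C(L\log L)^\beta$ containing $K$. In the original coordinates, every point of $\partial K$ within distance $C^{-1}h$ of $x_0$ is within distance $Ch^2\eps$ of a point outside this set. We can cover $\partial K$ with $Ch^{-q}$ such patches. The intersection of the corresponding sets is described by a block diagonal pencil of size at most $Ch^{-q}(L\log L)^\beta$, and Lemma \ref{shrink} applies.
\end{proof}

In terms of the size $m$, the error is at most $\exp(-m^{1/\beta-o(1)})$. The same argument covers finite smoothness.

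\begin{theorem}\label{smooth}
Let $K\subset\R^n$ be a convex body with positively curved boundary of class $C^k$, for an integer $k\geq3$. Then, with $L=\log\frac1\eps$,
\[
m(K,\eps)\leq C\,\eps^{-q/k}(L\log L)^\beta.
\]
\end{theorem}

\begin{proof}
Now (\ref{chart}) holds for real $Y$, with $g_0$ uniformly of class $C^k$. Let $g_1$ be its Taylor polynomial of degree $k-1$. After the same rescaling, take $g(Y)=h^{-2}g_1(hY)-C_1h^{k-2}$, with $C_1$ so large that $g(Y)\leq h^{-2}g_0(hY)$ for real $|Y|_\infty\leq3$. We still have $\kappa=Ch$. For small $h$, Lemma \ref{patch} applies with $(k-2)\log\frac1h$ in place of $L$. In the original coordinates, each point of the patch is within distance $Ch^k$ of an excluded point. We let $h$ be a small constant times $\eps^{1/k}$ and conclude as before.
\end{proof}

In the plane we can allow corners, segments and points of zero curvature. The patches then accumulate geometrically at the singular points, as the nodes do in Newman's rational approximation of $|x|$ \cite{newman}.

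\begin{theorem}\label{plane}
Let $K\subset\R^2$ be a semialgebraic convex body. Then, with $L=\log\frac1\eps$,
\[
m(K,\eps)\leq C\,L^2(\log L)^{21}.
\]
\end{theorem}

\begin{proof}
The boundary is a finite union of points, segments and open analytic arcs of nonzero curvature. Each segment is handled by one linear inequality. Consider a compact subarc of a curved arc. The proof of Theorem \ref{analytic} gives an LMI set containing $K$, of size at most $CL(\log L)^{21}$, that misses a point within distance $\rho\eps/2$ of each point of the subarc. The constant and the admissible range of $\eps$ depend only on $\rho$, on the length of the subarc and on its charts (\ref{chart}).

Near an endpoint, and in suitable orthonormal coordinates, a curved arc is the graph over an interval $(0,Y_0)$ of a convergent Puiseux series $f(Y)=aY^\alpha+\cdots$, with $a>0$ and $\alpha>1$. As $j\to\infty$, the functions $2^{j\alpha}f(2^{-j}Y)$ converge to $aY^\alpha$ uniformly on a complex neighborhood of $[1,2]$. Hence, after the linear map $\mathrm{diag}(2^j,2^{j\alpha})$, the subarc over $[2^{-j},2^{1-j}]$ can be treated with constants independent of $j$, for $j$ large. The inverse map does not increase distances. With $O(L)$ such subarcs we come within distance $\rho\eps/2$ of the endpoint. We intersect all these sets and apply Lemma \ref{shrink}.
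\end{proof}

\section{Lower bounds}

In this section and the next, $L=\log\frac1\eps$. An LMI set with the origin in its interior can be written as $\{x:I-A(x)\succeq0\}$, with $A$ linear and no increase in size \cite{hv}. Let $\gamma_K(x)=\min\{\lambda\geq0:x\in\lambda K\}$ be the gauge of $K$. Then (\ref{def}) reads
\begin{equation}\label{gauge}
\gamma_K(x)\leq\lambda_{\max}(A(x))\leq(1-\eps)^{-1}\gamma_K(x).
\end{equation}
Applying this to $\pm x$ shows that the spectral norm of $A(x)$ is at most $C|x|$, with $C$ independent of the size. By linearity such a bound also holds for complex $x$.

Our first bound is a quantitative form of the rigid convexity condition of \cite{hv}.

\begin{theorem}\label{rigid}
Let $P$ be a real polynomial, irreducible over $\mathbb C$, that vanishes on a nonempty relatively open subset of the boundary of a convex body $K$. Assume that $P(\lambda x)=0$ for some nonzero $x\in\R^n$ and some nonreal $\lambda$. Then $m(K,\eps)\geq C^{-1}L$.
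\end{theorem}

\begin{proof}
Let $A$ be of size $m$ and satisfy (\ref{gauge}), and let $p(z)=\det(I-A(z))$. On any fixed compact subset of $\mathbb C^n$ we have $|p|\leq C^m$. On $\partial K$, one eigenvalue of $I-A$ is at most $2\eps$ in absolute value, so $|p|\leq\eps C^m$ there.

The nonsingular complex zeros of $P$ form a connected manifold $V$, dense in the zero set. Since $A(x)$ is real symmetric, the singular values of $I-A(\lambda x)$ are at least $|\mathrm{Im}\,\lambda|/|\lambda|$. Half of this bound holds in a neighborhood of $\lambda x$ that does not depend on $A$. Fix $z\in V$ in this neighborhood, so that $|p(z)|\geq C^{-m}$.

The set $V\cap\partial K$ contains a set $U$ that is a real cube in some holomorphic chart of $V$. Apply the two-constants theorem in each variable of this chart, and then along a finite chain of polydisks joining $U$ to $z$. We obtain $\vartheta\in(0,1)$ and a compact set $Z\subset V$, both independent of $p$, such that
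\[
|p(z)|\leq(\sup_U|p|)^\vartheta\,(\sup_Z|p|)^{1-\vartheta}.
\]
Hence $C^{-m}\leq\eps^\vartheta C^m$, which is the claim.
\end{proof}

\begin{remark}\label{quartic}
Let $P=\sum_i(x_i^4+x_i^2)-1$. The body $K=\{P\leq0\}$ is analytic and positively curved, and $P$ has nonreal zeros on the coordinate axes. The critical values $-1-j/4$, $0\leq j\leq n$, of $P$ are nonzero and its leading form is nonsingular. So the projective hypersurface is smooth, and $P$ is irreducible. For $n=2$ and $n=3$, Theorems \ref{analytic} and \ref{rigid} give $m(K,\eps)=L^{1+o(1)}$.
\end{remark}

In higher dimensions we compare metric entropies, following the classical method of \cite{kt}.

\begin{theorem}\label{sharp}
For every $n\geq2$ there is a convex body $K\subset\R^n$ with real analytic, positively curved boundary such that $m(K,\eps)\geq C^{-1}L^\beta$ for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
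By Remark \ref{quartic} we may assume that $\beta=q/2$. Let $Y_{jl}$ be a basis of real spherical harmonics, orthonormal for the uniform probability measure, where $j$ is the degree. Define $K$ by the values of its gauge on the unit sphere,
\[
\gamma_K=1+\alpha\sum_{j,l}e^{-j}\xi_{jl}Y_{jl},
\]
where the $\xi_{jl}$ are independent and uniform on $[-1,1]$. The coefficients decay exponentially, so the sum is analytic, and its $C^2$ norm is bounded independently of $\xi$. For small fixed $\alpha>0$, $K$ is therefore always an analytic, positively curved convex body, with $\gamma_K\leq2$ on the sphere.

The linear maps $A$ of size $m$ form a space of dimension at most $nm^2$, which we norm by the maximum of the spectral norm on the sphere. Its ball of radius $4$ has an $\eps$-net with at most $(9/\eps)^{nm^2}$ elements. If $m(K,\eps)\leq m$, then by (\ref{gauge}) the gauge is within $5\eps$ of $\lambda_{\max}(A)$ on the sphere, for some $A$ in the net. For given $A$, this confines each $\xi_{jl}$ to an interval of length $10\eps e^j/\alpha$. When $j\leq L/2$ and $L$ is large, this event has probability at most $e^{-L/3}$, and there are at least $C^{-1}L^q$ such indices $(j,l)$. Hence
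\[
\mathrm{Prob}\{m(K,\eps)\leq m\}\leq\exp(Cm^2L-C^{-1}L^{q+1}).
\]
Let $m$ be the integer part of a small constant times $L^{q/2}$. These probabilities are then summable over integer values of $L$. The Borel--Cantelli lemma and the monotonicity of $m(K,\eps)$ in $\eps$ show that almost every $K$ has the required property.
\end{proof}

\begin{remark}
For $n=2$, the exponent $1/k$ in Theorem \ref{smooth} cannot be lowered uniformly over a $C^k$ neighborhood of the disk. Take the gauge $1+\alpha\omega^{-k}\cos\omega\theta$ on the unit circle, with $\alpha$ small and $\omega$ the largest integer such that $\alpha\omega^{-k}\geq8\eps$. By (\ref{gauge}), $\lambda_{\max}(A)$ takes each value $\lambda$ near $1$ at least $2\omega$ times on the circle. For generic $\lambda$, $\det(\lambda I-A)$ is a nonzero trigonometric polynomial of degree at most $m$. Hence $m\geq\omega$.
\end{remark}

For general convex bodies, counting parameters suggests the exponent $q/4$, since a full pencil has of the order of $m^2$ coefficients and a diagonal one only of the order of $m$. The true exponent is $q/2$. The reason is that distinct facets of a polytope produce nearly orthogonal vectors, even when they are only approximated.

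\begin{theorem}\label{worst}
There is a constant $C$, depending only on $n$, with the following property. For every sufficiently small $\eps$ there is a convex body $K\subset\R^n$, lying between the balls of radii $1$ and $C$ centered at the origin, such that
\[
m(K,\eps)\geq C^{-1}\eps^{-q/2}L^{-q}.
\]
\end{theorem}

\begin{proof}
Let $\omega\geq2$ be a power of two, to be chosen later so that $\delta=7q\omega^2\eps\leq1$. Consider the polytope
\[
K=\{(y,t) \::\: t\leq4q\omega^2,\ \ t\geq2i^Ty-|i|^2\ \ \forall\: i\in\mathbb Z^q\},
\]
whose lower boundary is $t=|y|^2-\mathrm{dist}(y,\mathbb Z^q)^2$. The map $(y,t)\mapsto(y/\omega,t/\omega^2-2q)$ places it between the two balls. We keep the coordinates $(y,t)$, so that dilations are centered at $(0,2q\omega^2)$. Dilating an approximation (\ref{def}) by $(1-\eps)^{-1}$ gives a pencil
\[
M(y,t)=M_0+y_1M_1+\cdots+y_qM_q+tM_n
\]
of size $m=m(K,\eps)$ that is positive semidefinite on $K$.

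For $i\in\Lambda=\{0,\ldots,\omega-1\}^q$, let $z_i=(i,|i|^2)$ and $P_i=M(z_i)\succeq0$. On the dilate of $K$ we have $t-2i^Ty+|i|^2\geq-6q\omega^2\eps$, so $M(i,|i|^2-\delta)=P_i-\delta M_n$ is not positive semidefinite. Hence there is a vector $u_i$ with
\[
u_i^TM_nu_i=1,\qquad u_i^TP_iu_i\leq\delta.
\]
For $1\leq l\leq q$ put $W_{il}=\frac12M_l+i_lM_n$, and let $e_l$ be the $l$-th unit vector. The points $z_i\pm(\frac12e_l,i_l)$ belong to $K$, so $-P_i\preceq W_{il}\preceq P_i$. It follows that
\begin{equation}\label{flat}
|u_i^TW_{il}w|\leq(\delta\,w^TP_iw)^{1/2}\qquad\forall\: w\in\R^m.
\end{equation}
The symmetric matrix $G=(u_i^TM_nu_j)_{i,j\in\Lambda}$ has unit diagonal and rank at most $m$. Denoting by $\|\cdot\|_*$ the sum of the singular values, we get
\begin{equation}\label{rank}
\omega^q-m\leq\|G-I\|_*.
\end{equation}
We estimate the right-hand side by means of the identity
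\begin{equation}\label{sylvester}
(j_l-i_l)\,G_{ij}=u_i^TW_{jl}u_j-u_i^TW_{il}u_j.
\end{equation}

For $\sigma=1,2,4,\ldots,\omega$, divide $\Lambda$ into dyadic cubes of side $\sigma$. Two such cubes touch if they are equal or adjacent, possibly at a corner. To a pair $i\neq j$ assign the cubes $Q\ni i$ and $Q'\ni j$ of the largest side for which they do not touch, or of side $1$ if they always touch. This partitions the off-diagonal entries of $G$ into blocks $Q\times Q'$, and each cube is paired with at most $6^q$ others. In a block of side $\sigma$ we have $|i-j|_\infty\leq4\sigma$. Moreover, for some $l$ the difference $j_l-i_l$ has constant sign and absolute value at least $\sigma$ throughout the block.

Fix a block, such an index $l$, and a point $k\in Q$. Let $z=(k,|k|^2+q\sigma^2)$ and $P=2M(z)$. For $i\in Q$, the last coordinate of $2z-z_i$ equals $|2k-i|^2+2(q\sigma^2-|k-i|^2)$ and is at most $4q\omega^2$. So this point belongs to $K$, and $P_i\preceq P$. For $j\in Q'$ we have
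\[
M(z)=P_j+2\sum_{p=1}^q(k_p-j_p)W_{jp}+(|k-j|^2+q\sigma^2)M_n,
\]
so $u_j^TPu_j\leq C\sigma^2$ by (\ref{flat}). Let $\Gamma$ be a matrix indexed by $Q\times Q'$ of spectral norm at most one, and put $w_i=\sum_j\Gamma_{ij}u_j$. By (\ref{flat}) and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{i,j}\Gamma_{ij}\,u_i^TW_{il}u_j\Big|^2\leq\delta\sigma^q\sum_{i\in Q}w_i^TPw_i\leq\delta\sigma^q\sum_{j\in Q'}u_j^TPu_j\leq C\delta\sigma^{2q+2}.
\]
By duality, the block $(u_i^TW_{il}u_j)$ has norm $\|\cdot\|_*$ at most $C\sqrt\delta\,\sigma^{q+1}$. Exchanging $Q$ and $Q'$ gives the same bound for the other term in (\ref{sylvester}). If $j_l-i_l\geq\sigma$ on the block, the formula $(j_l-i_l)^{-1}=\int_0^\infty e^{\tau i_l}e^{-\tau j_l}d\tau$ shows that dividing the entries by $j_l-i_l$ multiplies this norm by at most $1/\sigma$. The other sign is symmetric. Hence the block of $G$ has norm at most $C\sqrt\delta\,\sigma^q$.

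There are at most $6^q(\omega/\sigma)^q$ blocks of side $\sigma$, so
\[
\|G-I\|_*\leq C\sqrt\delta\,\omega^q\log\omega.
\]
Let $\omega$ be the largest power of two below $\alpha\,\eps^{-1/2}L^{-1}$, with $\alpha>0$ a small enough constant. Then $\delta\leq1$ and $\|G-I\|_*\leq\omega^q/2$, and (\ref{rank}) gives $m\geq\omega^q/2$.
\end{proof}

\section{Example}

Let $c(z)$ be a real monic Schur stable polynomial of degree $n$. For $d(z)=d_0+\cdots+d_{n-1}z^{n-1}+z^n$, put $p^{c,d}(\theta)=2\,\mathrm{Re}\,[c(e^{-i\theta})d(e^{i\theta})]$. The set
\[
{\mathcal P}^c=\{d\in\R^n \::\: p^{c,d}(\theta)>0\ \ \forall\:\theta\}
\]
is a bounded lifted LMI set of stable polynomials \cite{hsk}, and it is the limit of the Toeplitz hierarchy of \cite{ah}.

\subsection{Second-order polynomials}

For $c(z)=z^2$, the closure of ${\mathcal P}^c$ is
\[
K=\{(d_0,d_1) \::\: 1+d_1\cos\theta+d_0\cos2\theta\geq0\ \ \forall\:\theta\},
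\]
the convex hull of an ellipse and a point. It meets the line $d_0=0$ in the segment $|d_1|\leq1$. On this line, the Toeplitz LMI of size $m$ of \cite{ah} reads $|d_1|\frac{m}{m-1}\cos\frac{\pi}{m+1}<1$. That hierarchy therefore needs a size at least of order $1/\eps$ to reach accuracy $\eps$. The optimal size is far smaller.

\begin{theorem}\label{example}
For this set, $C^{-1}L^2\leq m(K,\eps)\leq CL^2(\log L)^{21}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{plane}. For the lower bound, note that $1-\gamma_K(d)$ is the minimum over $\theta$ of $1+d_1\cos\theta+d_0\cos2\theta$. At the point $d(a)=(1,-4a)/(2a^2+1)$ of the ellipse, this polynomial equals $(\cos\theta-a)^2/(a^2+\frac12)$. Its minimum is zero for $a\in I_1=[-1,1]$, and it is at least $\sqrt\eps/5$ for $a\in I_2=[1+\eps^{1/4},2]$.

Let $A$ be of size $m$ and satisfy (\ref{gauge}). The least eigenvalue of $I-(1-\eps)^2A(d(a))$ lies in $[\eps,2\eps]$ on $I_1$, and it is at least $\sqrt\eps/5$ on $I_2$. The trace $R(a)$ of the inverse of this matrix is a rational function of degree at most $2m$, and
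\[
\frac{\max_{I_2}|R|}{\min_{I_1}|R|}\leq10\,m\sqrt\eps.
\]
We now use the classical lower bound in Zolotarev's problem \cite{gonchar}. If the complement of $I_1\cup I_2$ in the Riemann sphere is conformally equivalent to the annulus $1<|w|<e^\mu$, then this ratio is at least $e^{-k\mu}$ for every rational function of degree at most $k$. For two intervals of lengths of order one separated by a small gap $g$, the modulus $\mu$ is of order $1/\log\frac1g$. Hence $e^{-Cm/L}\leq10\,m\,e^{-L/2}$, which gives $m\geq C^{-1}L^2$.
\end{proof}

\subsection{Higher order}

For $n\geq3$ the boundary of ${\mathcal P}^c$ is not smooth and positively curved, and our upper bounds do not apply to ${\mathcal P}^c$ itself. They apply to each of the sets
\[
K_\alpha=\Big\{d\in{\mathcal P}^c \::\: \int_0^{2\pi}\frac{d\theta}{p^{c,d}(\theta)}\leq\alpha\Big\},
\]
which exhaust ${\mathcal P}^c$ as $\alpha$ increases. Indeed, the integral is analytic in $d$ and tends to infinity at the boundary of ${\mathcal P}^c$. Its Hessian is positive definite, because the affine map $d\mapsto p^{c,d}$ is injective when $c$ is stable. Take $c$ as the origin, and let $\alpha$ exceed the value of the integral at $d=c$. Theorem \ref{analytic} then gives LMI sets of stable polynomials of size at most $L^{\beta+o(1)}$ that approximate $K_\alpha$ with error $\eps$. The constants depend on $c$ and $\alpha$.

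\section{Concluding Remarks}

Rigid convexity prevents most convex bodies from being LMI sets. For analytic, positively curved bodies, we have shown that dispensing with lifting variables costs only a power of $\log\frac1\eps$, and we have found the best power. The gain over polytopes comes from regularity, since in the worst case over all convex bodies it is at most polylogarithmic.

The construction is asymptotic. Its constants and the powers of $\log\log\frac1\eps$ are large, and we make no claim about its efficiency at moderate accuracy. We do not know whether the iterated logarithms can be removed.

Two exponents remain open. For positively curved bodies of class $C^k$ and $n\geq3$, we have not shown that the exponent $q/k$ is optimal. For $n\geq4$, the bodies of Theorem \ref{sharp} are random. For an algebraic body such as that of Remark \ref{quartic}, our results only place the exponent of $\log\frac1\eps$ between $1$ and $(n-1)/2$.

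\begin{thebibliography}{99}

\bibitem{ah}
M. Ait Rami, D. Henrion. A hierarchy of LMI inner approximations of the set of stable polynomials. arXiv:1006.5876, 2010.

\bibitem{barvinok}
A. Barvinok. Approximations of convex bodies by polytopes and by projections of spectrahedra. arXiv:1204.0471, 2012.

\bibitem{bn}
A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res. 26:193--205, 2001.

\bibitem{bddhp}
A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, B. Plestenjak. Uniform determinantal representations. SIAM J. Appl. Algebra Geom. 1:415--441, 2017.

\bibitem{bi}
E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J. 16:852--853, 1975.

\bibitem{dudley}
R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10:227--236, 1974.

\bibitem{gonchar}
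A. A. Gonchar. Zolotarev problems connected with rational functions. Math. USSR Sbornik 7:623--635, 1969.

\bibitem{gruber}
P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. Forum Math. 5:281--297, 1993.

\bibitem{hmv}
J. W. Helton, S. A. McCullough, V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. J. Funct. Anal. 240:105--191, 2006.

\bibitem{hn}
J. W. Helton, J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. 20:759--791, 2009.

\bibitem{hv}
J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. Comm. Pure Appl. Math. 60:654--674, 2007.

\bibitem{hsk}
D. Henrion, M. \v Sebek, V. Ku\v cera. Positive polynomials and robust stabilization with fixed-order controllers. IEEE Trans. Autom. Control 48:1178--1186, 2003.

\bibitem{kt}
A. N. Kolmogorov, V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14(2):3--86, 1959.

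\bibitem{kummer}
M. Kummer. Two results on the size of spectrahedral descriptions. arXiv:1506.07699, 2015.

\bibitem{newman}
D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11:11--14, 1964.

\bibitem{oc}
E. O'Reilly, V. Chandrasekaran. Spectrahedral regression. SIAM J. Optim. 33:553--588, 2023.

\bibitem{rv}
J. Romero, M. Velasco. Semidefinite approximations of conical hulls of measured sets. arXiv:1409.8272, 2014.

\bibitem{scheiderer}
C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. 2:1--25, 2018.

\end{thebibliography}
\end{document}
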